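\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\title{Greedy Top Trees for Sharp Worst-Case Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\TD}{\mathcal{TD}}
\newcommand{\TF}{\widetilde{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\maketitle

\begin{abstract}
Lohrey et al. [arXiv 2017] and Dudek and Gawrychowski [arXiv 2018] showed that every ordered tree with $n$ nodes and $\sigma\ge2$ labels has a top DAG with $O(n/\log_\sigma n)$ nodes. We determine the leading term: for $\sigma=n^{o(1)}$, including unlabeled trees, the worst-case number of nodes in the smallest top DAG is $(4+o(1))\,n/\log_{4\sigma}n$. The bound is attained in linear time and with logarithmic height by a greedy rule that has no parameters and ignores the labels. It follows from an exact statement: simultaneously for all $3\le k\le n-2$, the greedy top tree has at most $\frac{4n}{k+3}-2$ clusters with more than $k$ edges, and for each $k$ there are infinitely many trees on which no top tree has fewer. We also find the leading term for $\sigma=\lceil n^{1/c}\rceil$ with any fixed $c>2$. Finally, for subpolynomial alphabets and short contexts, a weighted version of the rule bounds the size of the top DAG in terms of an empirical entropy of the tree.
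\end{abstract}

\section{Introduction}

Top tree compression, due to Bille et al.~\cite{BGLW}, represents a labeled ordered tree by recording how it can be assembled from its edges. The intermediate pieces, called \emph{clusters}, meet the rest of the tree in at most two nodes, and every step merges two of them. The merges form a binary \emph{top tree}, and storing each of its distinct subtrees once gives the \emph{top DAG}. If its height is logarithmic, the tree can be navigated in logarithmic time without decompression. Throughout, the size of a top DAG is its number of nodes.

For trees with $n$ nodes and $\sigma\ge 2$ labels, the construction of Bille et al. was first shown to give size $O(n/\log_\sigma^{0.19}n)$. H\"ubschle-Schneider and Raman~\cite{HR} lowered this to $O(\frac{n}{\log_\sigma n}\log\log_\sigma n)$, and Dudek and Gawrychowski~\cite{DG} proved that this is tight for that construction. Two other constructions achieve size $O(n/\log_\sigma n)$. Lohrey et al.~\cite{LRS} first merge clusters up to a threshold computed from $n$ and $\sigma$. Dudek and Gawrychowski~\cite{DG} let a threshold grow geometrically with the iterations, so their algorithm does not need to know $\sigma$.

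Both bounds match the counting lower bound only up to a constant factor. For instance, for a large fixed alphabet the proof in~\cite{LRS} gives about $64n/\log_\sigma n$. For strings over a fixed alphabet, in contrast, the worst-case number of concatenations is known to be $(1+o(1))\,n/\log_\sigma n$~\cite{BB,Alt}. We obtain the corresponding result for top DAGs.

\begin{theorem}\label{thm:main}
Let $\sigma\ge1$ and suppose that $\lambda=\log_{4\sigma}n$ exceeds a sufficiently large absolute constant. For every tree with $n$ nodes and labels from $\{1,\ldots,\sigma\}$, a top DAG of height at most $9\log_2 n$ and size at most
\[
 \Bigl(4+O\Bigl(\frac{\log\lambda}{\lambda}\Bigr)\Bigr)\frac{n}{\log_{4\sigma}n}
\]
can be constructed in $O(n)$ time. Conversely, for some such tree every top DAG has size at least
\[
 \Bigl(4-O\Bigl(\frac{\log\lambda}{\sqrt\lambda}\Bigr)\Bigr)\frac{n}{\log_{4\sigma}n}.
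\]
\end{theorem}

The algorithm takes the slowing-down idea of~\cite{DG} to its limit. As in Huffman's algorithm~\cite{Huf}, it always performs a merge that creates the smallest possible cluster. Its choices depend only on the shape of the tree, so one top tree has to serve all alphabet sizes. We show that it has the optimal worst-case number of large clusters for all thresholds at once. Define
\[
 \rho_k=\frac{4}{k+3}\quad\text{for $k=1$ and $k\ge3$},\qquad \rho_2=\frac56 .
\]

\begin{theorem}\label{thm:count}
For every tree with $n$ nodes and every integer $1\le k\le n-2$, the greedy top tree has at most $\rho_kn-2$ clusters with more than $k$ edges. For every $k\ge1$ and infinitely many $n$, there is a tree with $n$ nodes all of whose top trees have at least $\rho_kn-2$ such clusters.
\end{theorem}

The analysis in~\cite{LRS} uses the fact that no two small clusters remain mergeable. To get the exact bound we also use the order in which the clusters arose: a cluster built greedily cannot be surrounded by much smaller ones in certain patterns, because one of its parts would have been merged with them first.

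Since Theorem~\ref{thm:count} is exact for constant $k$, it also covers polynomial alphabets.

\begin{theorem}\label{thm:poly}
Fix a real number $c>2$ and let $\sigma=\lceil n^{1/c}\rceil$. Over trees with $n$ nodes and an alphabet of size $\sigma$, the worst-case size of the smallest top DAG and the worst-case size of the greedy top DAG are both $(\rho_{\lceil c\rceil-2}+o(1))\,n$.
\end{theorem}

The leading term in Theorem~\ref{thm:main} is $4n\log(4\sigma)/\log n$. If the merges may depend on the labels, $n\log(4\sigma)$ can be replaced by an empirical entropy $H_h(T)\le n\log_2(4\sigma)$ of order $h$, defined in Section~\ref{se:entropy}. It is a variant of the entropy of Hucke et al.~\cite{HLS}, who bound the number of bits in an encoding of a tree grammar. Our bound is on the number of nodes.

\begin{theorem}\label{thm:entropy}
Fix a constant $c\ge1$ and suppose that $(h+1)\log(2\sigma)=o(\log n)$. Every tree $T$ with $n$ nodes over an alphabet of size $\sigma$ has a top DAG of height $O(\log n)$ and size at most $(4+o(1))\,H_h(T)/\log_2n+O(n/\log^cn)$.
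\end{theorem}

The top DAG of~\cite{LRS} is also at most $O(\log n)$ times larger than the minimal DAG of the tree. We do not claim this for the greedy rule, but returning the smaller of the two outputs gives both guarantees.

Section~\ref{se:prelim} fixes the terminology. The lower bounds of Theorems~\ref{thm:main}--\ref{thm:poly} are proved in Section~\ref{se:lower}, the upper bounds in Section~\ref{se:greedy}, and Theorem~\ref{thm:entropy} in Section~\ref{se:entropy}.

\section{Preliminaries}\label{se:prelim}

We use the model of~\cite{BGLW}, with notation close to that of~\cite{DG}. Logarithms are binary unless a base is given. Let $T$ be a rooted ordered tree with $n\ge2$ nodes, labeled from an alphabet of size $\sigma$.

Take a node $v$ and a nonempty interval of its children. The tree formed by $v$ and the subtrees of these children is a \emph{closed cluster} with \emph{top boundary node} $v$. If we pick an internal node $u\ne v$ of it and delete all proper descendants of $u$, we obtain an \emph{open cluster} with \emph{bottom boundary node} $u$. We identify a cluster $C$ with its set of edges, and its \emph{size} is $|C|$. An isomorphism of clusters must preserve the labels, the order of children and the bottom boundary node.

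A top tree $\TT$ of $T$ records a sequence of merges. At any moment the edges of $T$ are partitioned into \emph{current} clusters, which are the edges of an auxiliary ordered tree $\TF$. Initially $\TF=T$. A current cluster is closed exactly when its edge ends in a leaf of $\TF$. Two current clusters are \emph{partners}, and may be replaced by their union, in the following two situations.

\paragraph{Horizontal merge at $v$.} The clusters are edges from $v$ to two consecutive children in $\TF$, and at least one of them is closed. We speak of a \emph{left} and a \emph{right} partner.

\paragraph{Vertical merge at $v$.} The clusters are edges $(u,v)$ and $(v,w)$, and $w$ is the only child of $v$ in $\TF$. We speak of an \emph{upper} and a \emph{lower} partner.

\medskip
The process ends when one cluster remains. The leaves of $\TT$ are the edges of $T$, each carrying the labels of its endpoints. Every merge gives an internal node, whose first child is the left or upper cluster. This node carries one of five types, which says whether the merge is horizontal or vertical and which of the merged clusters are open. Hence the subtree of $\TT$ at an internal node determines its cluster up to isomorphism. The top DAG $\TD$ has one node for each distinct subtree of $\TT$, and can be computed from $\TT$ in linear time~\cite{DST} when the labels are integers in $\{1,\ldots,n\}$.

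We will use three immediate properties of partners.
\begin{itemize}
\item[(P1)] A cluster with an upper partner has no left or right partner. Thus a current cluster has at most three partners, and if it has three, they are left, right and lower.
\item[(P2)] Whether two current clusters are partners depends only on these two clusters, and not on how the rest of $T$ is partitioned.
\item[(P3)] Let $C$ be obtained by merging two parts. A closed left partner of $C$ is a partner of the left or upper part. A closed right partner of $C$ is a partner of the right or upper part. A lower partner of $C$ is a partner of the part containing the bottom boundary node of $C$.
\end{itemize}

\section{A lower bound for all top trees}\label{se:lower}

As in the lower bound of~\cite{DG} for the original algorithm, we join many pairwise different gadgets. Here the clusters that we count have to appear regardless of the algorithm.

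A \emph{gadget} is a labeled tree whose root, called its \emph{hub}, has at least two children. Suppose that our gadgets have $g$ nodes each and let $L=\lfloor n/(g+1)\rfloor\ge1$. Take a full binary tree with $L$ leaves, called the \emph{skeleton}, and identify its leaves with the hubs of $L$ gadgets. This uses $L(g+1)-1$ nodes. Put a path with at least one edge above the root so that the resulting tree $T$ has exactly $n$ nodes. Labels outside the gadgets are arbitrary.

Consider any top tree of $T$. Each of the $2L-1$ skeleton nodes $v$ has a parent and at least two children. So there is a last horizontal merge at $v$, and later a vertical merge at $v$. We call the $4L-2$ clusters created by these merges \emph{forced}. Both clusters forced at $v$ contain all edges from $v$ to its children. If $v$ is not a hub, each of them contains the whole subtree of one of the two children of $v$, as it has at most one bottom boundary node. Therefore every forced cluster contains all edges from some hub to its children.

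To show that forced clusters give different nodes of the top DAG we use the following fact.

\begin{lemma}\label{le:rigid}
Let $\varphi\colon C\to C'$ be an isomorphism between clusters of $T$. If $\varphi$ fixes a node other than the top boundary node of $C$, then $C=C'$.
\end{lemma}
\begin{proof}
Consider the moves in $T$ from a non-top node of $C$ to its parent, to an adjacent sibling, or to its first child. The map $\varphi$ commutes with every such move that stays in $C$, and these moves lead from any non-top node to all nodes of $C$. Thus $\varphi$ is the identity.
\end{proof}

The next lemma gives the lower bound of Theorem~\ref{thm:count}. With $k=\lceil c\rceil-2$ it also gives the lower bound of Theorem~\ref{thm:poly}.

\begin{lemma}\label{le:lower}
Let $k\ge1$. For infinitely many $n$, some tree with $n$ nodes has at least $\rho_kn-2$ clusters of size greater than $k$ in each of its top trees. Moreover, if $2\le n\le\sigma^{k+2}$, then some tree with $n$ nodes over an alphabet of size $\sigma$ has no top DAG of size less than $\rho_kn-7$.
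\end{lemma}
\begin{proof}
Suppose first that $k\ne2$. A gadget is a hub with $k+1$ leaves, so $g+1=k+3$. All $4L-2$ forced clusters have size greater than $k$. Their number is $\rho_kn-2$ if $k+3$ divides $n$, and at least $\rho_kn-6$ in general. (If $L=0$, here and below, the second claim is trivial.)

If $n\le\sigma^{k+2}$, we give the gadgets pairwise different labelings. Let $\varphi\colon C\to C'$ be an isomorphism between forced clusters, and consider a gadget contained in $C$. As $\varphi$ preserves the bottom boundary node, it maps leaves of $T$ to leaves of $T$. So it maps this gadget onto a gadget with the same labels, that is, onto itself. By Lemma~\ref{le:rigid}, $C=C'$.

Now let $k=2$. A gadget is a hub $v$ with children $a,b,c$, in this order, and a single child $d$ of $b$. Thus $g+1=6$. Consider the two horizontal merges at $v$, the vertical merge at $b$, and the vertical merge at $v$. All four create clusters containing the edge $(v,b)$, so these clusters are nested. The first three merges on this list join $(v,b)$ with $(v,a)$, $(v,c)$ and $(b,d)$, one edge each, and the vertical merge at $v$ comes after both horizontal ones. Hence the three largest of the four clusters contain $(v,b)$ and at least two other edges of the gadget. Together with the $2L-2$ clusters forced at non-hubs, we obtain $5L-2$ clusters that have this property for some gadget. Their number is $\rho_2n-2$ if $6$ divides $n$, and at least $\rho_2n-7$ in general.

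If $n\le\sigma^4$, we give the gadgets pairwise different labelings in which the five labels sum to zero modulo $\sigma$. Then any four labels, together with their positions, identify the gadget. Let $\varphi\colon C\to C'$ be an isomorphism between two of the counted clusters, and take a gadget for which $C$ has the above property. Then $C$ contains $a$ or $c$. The only leaves of $T$ with a right sibling are the copies of $a$, and the only ones with a left sibling are the copies of $c$. Thus $\varphi$ maps at least four nodes of the gadget to the corresponding nodes of some gadget, which must be the same one. It fixes $b$, so $C=C'$.
\end{proof}

For small alphabets we also need to exploit the number of possible shapes. To this end we replace the leaves of a gadget with small trees.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $q=\lfloor\sqrt\lambda\rfloor\ge 2$, and call a labeled ordered tree with $q$ nodes a \emph{block}. The number of blocks is $\gamma=\frac1q\binom{2q-2}{q-1}\sigma^q$, so
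\[
 \frac{(4\sigma)^q}{8q^2}\le\gamma\le(4\sigma)^q .
\]
Number the blocks by the residues modulo $\gamma$, and let $r=1+\lceil\log_\gamma n\rceil\ge1+\lambda/q>q$. A gadget is a hub whose children are the roots of $r$ blocks with numbers summing to zero. There are $\gamma^{r-1}\ge n$ gadgets, so we can use pairwise different ones. Any two of them differ in at least two blocks.

Let $\varphi\colon C\to C'$ be an isomorphism between forced clusters, and let $v$ be a hub that has all its $r$ children in $C$. Since $r>q\ge2$, only hubs have that many children, so $\varphi(v)$ is a hub. The gadgets of $v$ and $\varphi(v)$ agree in every block, except possibly the one containing the bottom boundary node. Thus $\varphi$ fixes $v$ and its children, and $C=C'$ by Lemma~\ref{le:rigid}.

Consequently, every top DAG has size at least $4L-2\ge4n/(g+1)-6$, where
\[
 g+1=rq+2\le\frac{\lambda q}{q-\log_4(8q^2)}+2q+2=\Bigl(1+O\Bigl(\frac{\log\lambda}{\sqrt\lambda}\Bigr)\Bigr)\lambda .
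\]
The additive constant is absorbed by the error term, because $n\ge4^\lambda$.
\end{proof}

\section{A greedy tree compression algorithm}\label{se:greedy}

We give every possible merge of partners $A$ and $B$ a key with three components, compared lexicographically. The first is its \emph{size} $|A|+|B|$. The second is its \emph{rank}, which is
\begin{itemize}
\item $0$ if $A\cup B$ is closed,
\item $1$ if $A\cup B$ is open and the merge is horizontal,
\item $2$ if $A\cup B$ is open and the merge is vertical.
\end{itemize}
The third is its \emph{position}, the preorder number in $T$ of the first edge of the right or lower cluster. By (P1), merges available at the same time have different positions.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State $\TF\gets T$
\While{$\TF$ has more than one edge}
  \State perform the available merge with the smallest key
\EndWhile
\State \Return the top DAG $\TD$ of the resulting top tree $\TT$
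\end{algorithmic}
\caption{The greedy top tree construction.}
\label{alg:greedy}
\end{algorithm}

By (P2), a merge that has just become available involves the cluster that has just been created, and so has a larger size than that cluster. Therefore \emph{clusters are created in nondecreasing order of size}. We begin with two basic properties of the greedy top tree.

\begin{lemma}\label{le:consistent}
Isomorphic clusters of $\TT$ have identical subtrees in $\TT$.
\end{lemma}
\begin{proof}
Let $C$ be a cluster of $\TT$. Until $C$ is created, every current cluster is contained in $C$ or shares no edge with it. Each merge performed inside $C$ has the smallest key among those available inside $C$. These merges, their types and the order of their keys are determined by the isomorphism type of $C$ and its current partition. By induction, the whole sequence of merges inside $C$ is determined by the isomorphism type of $C$.
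\end{proof}

\begin{lemma}\label{le:height}
The height of $\TT$ is at most $9\log n$.
\end{lemma}
\begin{proof}
Let $A$ be an internal node of $\TT$, let $C$ be its ancestor $j\ge1$ levels higher, and suppose that $|C|<2|A|$. Just after $A$ is created, $C$ consists of $p\ge j+1$ current clusters. Any two of them other than $A$ have total size less than $|A|$, so they are not partners. By (P1), at most four of the $p$ clusters have a partner inside $C$.

These $p$ clusters form a subtree of $\TF$ with $p\ge2$ edges, in which at least $(p+1)/2$ non-root nodes have at most one child. Unless such a node is the bottom boundary node of $C$, the edge entering it has a partner inside $C$. Indeed, a node with one child gives a lower partner, and a leaf gives a left, right or upper one. Thus $(p-1)/2\le4$ and $j\le8$. So going up nine levels from an internal node at least doubles the size, and internal nodes have size at least $2$.
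\end{proof}

The next lemma is where we use the history of the process.

\begin{lemma}\label{le:history}
Let $C$ be a current cluster at some moment of Algorithm~\ref{alg:greedy}.
\begin{itemize}
\item[(a)] If $C$ has three closed partners of size at most $t$, then $|C|\le\max(t,2t-2)$.
\item[(b)] If $C$ has two closed partners of size at most $t$, and either $C$ is closed or one of the two is its lower partner, then $|C|\le\max(2t,3t-2)$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume that $|C|>t$, so $C$ was created by merging some clusters $A$ and $B$. The partners in the statement are smaller than $C$, so they were already current at that time. Let $X$ be one of them, and suppose that it was a partner of $A$. The algorithm preferred merging $A$ with $B$ to merging $A$ with $X$. Hence
\begin{equation}\label{eq:prefer}
 |B|\le|X|,\quad\text{and $|B|<|X|$ if the merge of $A$ and $X$ has smaller rank than that of $A$ and $B$.}
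\end{equation}
The same holds with $A$ and $B$ exchanged.

(a) The cluster $C$ is open and has a left, a right and a lower partner. Call the lower one $Y$, and let $B$ be the part containing the bottom boundary node of $C$. Merging $B$ with $Y$ has rank $0$, whereas merging $A$ with $B$ has positive rank, so $|A|<|Y|$. By (P3), $A$ was a partner of the left or the right partner $X$ of $C$. If $A$ and $B$ were merged horizontally, with rank $1$, then $A$ is closed and merging it with $X$ has rank $0$. If they were merged vertically, with rank $2$, then merging $A$ with $X$ has rank $1$. In both cases $|B|<|X|$, and so $|C|\le2t-2$.

(b) Property (P3) assigns each of the two partners $X,Y$ to one of the parts. If they are assigned to different parts, then~\eqref{eq:prefer} gives $|C|\le2t$. Suppose that both are assigned to $A$. Then $|B|\le t$, and we claim that $B$ is closed. If $X$ and $Y$ are the left and the right partner, then the merge was vertical and $B$ is the lower part. In this case $C$ is closed by assumption, and so is $B$. Otherwise $A$ contains both the top and the bottom boundary node of $C$, so the merge was horizontal and $B$ is again closed. Thus, just before $C$ was created, $A$ had three closed partners $X,Y,B$ of size at most $t$. By (a), $|C|\le t+\max(t,2t-2)$.
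\end{proof}

We now turn to Theorem~\ref{thm:count}. Fix $1\le k\le n-2$ and stop the algorithm at the first moment when no merge of size at most $k$ is available. Let $m\ge2$ be the number of current clusters. The clusters of $\TT$ of size greater than $k$ are precisely those created by the remaining $m-1$ merges.

The \emph{excess} of a cluster $C$ is $|C|-1\ge0$. Let $\mu=1/\rho_k-1$, that is, $\mu=(k-1)/4$ for $k\ne2$ and $\mu=1/5$ for $k=2$. We want to show that the total excess of the current clusters is at least $(m+1)\mu$. We first do this locally.

\begin{lemma}\label{le:excess}
At the moment considered, the total excess is at least
\begin{itemize}
\item[(i)] $4\mu$ for any two partners,
\item[(ii)] $5\mu$ for a cluster together with two partners as in Lemma~\ref{le:history}(b),
\item[(iii)] $6\mu$ for a cluster together with three closed partners.
\end{itemize}
\end{lemma}
\begin{proof}
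(i) Two partners have total size at least $k+1$, so their excess is at least $k-1\ge4\mu$.

(ii) For $k\le2$ we have $k-1=5\mu$, and one pair suffices. Let $k\ge3$, let $C$ be the cluster, and let $s\le t$ be the sizes of its two partners. By Lemma~\ref{le:history}(b),
\[
 4\le k+1\le s+|C|\le\max(3t,4t-2).
\]
Hence $t\ge2$ and $k+1\le4t-2$, which means that $t-1\ge\mu$. The cluster $C$ and its other partner contribute a further $4\mu$.

(iii) Let $r\le s\le t$ be the sizes of the partners of the cluster $C$. By Lemma~\ref{le:history}(a), $|C|\le2t-1$, so
\[
 k-1\le(|C|-1)+(r-1)\le2(t-1)+(s-1).
\]
Thus the two larger partners have excess at least $(k-1)/2\ge2\mu$. The cluster $C$ and its smallest partner contribute a further $4\mu$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:count}]
Consider the graph on the $m$ current clusters in which partners are adjacent. By (P1), its degrees are at most $3$, and every cluster has at most one neighbor preceding it in the preorder of $\TF$. So the graph is a forest.

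Call a node of $\TF$ a \emph{fork} if it is the root or has at least two children, and let $f$ be the number of forks. For a component $K$ of the graph, let $|K|$ be its number of clusters. Let $a(K)=1$ if $K$ contains two sibling edges of $\TF$, and $a(K)=0$ otherwise. Let $b(K)$ be the number of clusters in $K$ whose lower endpoint in $\TF$ is a fork. The \emph{demand} of $K$ is
\[
 d(K)=|K|+1+a(K)-2b(K).
\]

We first bound the total demand. Assign every edge of $\TF$ to the nearest fork at or above its upper endpoint. Partners are assigned to the same fork, so each component is assigned to one fork. A fork with at least two children receives at least two components, or one component with $a(K)=1$. The root receives at least one component. Hence $\sum_K(1+a(K))\ge2f-1$. As $\sum_Kb(K)=f-1$, we get
\begin{equation}\label{eq:demand}
 \sum_Kd(K)\ge m+(2f-1)-2(f-1)=m+1 .
\end{equation}

Next we show that every component $K$ has excess at least $\mu\,d(K)$. Since $m\ge2$, an edge of $\TF$ that ends in a leaf or in a node with one child has a partner. So if $|K|=1$, then $b(K)=1$ and $d(K)=0$, and there is nothing to prove.

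Otherwise let $\nu\ge1$ be the size of a maximum matching in $K$. By Lemma~\ref{le:excess}(i) the excess of $K$ is at least $4\nu\mu$, so we may assume that $d(K)>4\nu$. By K\H{o}nig's theorem the edges of the tree $K$ can be covered by $\nu$ vertices, so $|K|\le3\nu+1$. Therefore
\[
 4\nu<d(K)\le3\nu+2+a(K)-2b(K),
\]
which forces $b(K)=0$ and $\nu\le2$. Since $b(K)=0$, every open cluster in $K$ has a lower partner. In particular:
\begin{itemize}
\item[($*$)] if $C\in K$ has no upper partner and is the only partner of $X$, then $X$ is closed.
\end{itemize}
Only three cases are compatible with $d(K)>4\nu$.
\begin{itemize}
\item $\nu=1$, $|K|=3$ and $a(K)=1$. Then $d(K)=5$, and $K$ consists of a cluster $C$ and two partners. If one were an upper partner, the other would be a lower partner, and $K$ would contain no siblings. So both are closed by ($*$), and if $C$ is open, one of them is its lower partner. Lemma~\ref{le:excess}(ii) gives excess at least $5\mu$.
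\item $\nu=1$ and $|K|=4$. Then $d(K)\le6$, and $K$ consists of a cluster and three partners, which are closed by (P1) and ($*$). Lemma~\ref{le:excess}(iii) gives excess at least $6\mu$.
\item $\nu=2$, $|K|=7$ and $a(K)=1$. Then $d(K)=9$. The six edges of $K$ are covered by two clusters $C$ and $C'$, which must be nonadjacent, have three partners each, and share exactly one of them. By (P1), neither $C$ nor $C'$ has an upper partner. The other five clusters have no partners besides $C$ and $C'$, so they have no lower partners and are closed. Now $C$ with its three partners has excess at least $6\mu$, and $C'$ with one of its remaining partners has excess at least $4\mu$.
\end{itemize}

By~\eqref{eq:demand}, the total excess $n-1-m$ is thus at least $(m+1)\mu$. In other words, $n\ge(m+1)/\rho_k$, or $m-1\le\rho_kn-2$.
\end{proof}

This bound also helps with the implementation.

\begin{lemma}\label{le:time}
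Algorithm~\ref{alg:greedy} can be implemented in $O(n)$ time.
\end{lemma}
\begin{proof}
We store $\TF$ with doubly linked lists of children, so that a merge and the search for the at most three partners of its result take constant time. When a merge becomes available, we put it into a bucket indexed by its size and rank. There are $O(n)$ buckets and $O(n)$ insertions. A stored merge remains available until one of its two clusters is used in another merge.

We scan the buckets in increasing order. New merges always go to later buckets. On reaching a bucket we discard the merges that are no longer available. If $b>0$ merges remain, we sort them by position using two-pass radix sort in $O(b+\sqrt n)$ time. We then go through them in this order, performing those that are still available. Every sorted bucket yields at least one merge. There are $O(\sqrt n)$ buckets for sizes up to $\sqrt n$, and by Theorem~\ref{thm:count} only $O(\sqrt n)$ performed merges have a larger size. So $O(\sqrt n)$ buckets are sorted, and $\TT$ is built in $O(n)$ time. Computing $\TD$ takes a further $O(n)$ time.
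\end{proof}

It remains to count small and large clusters separately, as in~\cite{LRS,DG}. Lemma~\ref{le:consistent} lets us count the small clusters themselves rather than their possible top trees, which is what gives the base $4\sigma$.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:poly}]
The height and the running time are given by Lemmas~\ref{le:height} and~\ref{le:time}. There are $\frac1{j+1}\binom{2j}{j}$ ordered trees with $j$ edges. Each has $\sigma^{j+1}$ labelings, and there are at most $j+1$ ways to choose a bottom boundary node or none. So up to isomorphism there are at most $\sum_{j=1}^k4^j\sigma^{j+1}\le(4\sigma)^{k+1}$ clusters of size at most $k$. By Lemma~\ref{le:consistent} and Theorem~\ref{thm:count}, for every $k\ge1$,
\[
 |\TD|\le\rho_kn+(4\sigma)^{k+1}.
\]

For Theorem~\ref{thm:main}, take $k+1=\lfloor\lambda-\log\lambda\rfloor$. The first term is at most $4n/(\lambda-\log\lambda)$, and the second is at most $n\cdot4^{-\log\lambda}=n/\lambda^2$. For Theorem~\ref{thm:poly}, take $k=\lceil c\rceil-2$. Then $k+1<c$, so the second term is $o(n)$.
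\end{proof}

\section{An entropy bound}\label{se:entropy}

In this section we balance clusters by their information content instead of their number of edges. Give every edge of $T$ an integer weight between $1$ and $\Delta$, and let $W$ be the total weight. Run Algorithm~\ref{alg:greedy} with $|C|$ standing for the total weight of $C$.

\begin{lemma}\label{le:weighted}
The weighted greedy top tree has height at most $9\log W$. Clusters related by a weight-preserving isomorphism have identical subtrees in it. For every integer $k\ge4\Delta$, it has at most $4(W+1)/(k+3)$ clusters of weight greater than $k$.
\end{lemma}
\begin{proof}
The proofs of Lemmas~\ref{le:consistent} and~\ref{le:height} apply unchanged. Lemma~\ref{le:history} uses unit weights only to conclude that a cluster with $|C|>t$ is not a single edge, so it holds for all $t\ge\Delta$. In Lemma~\ref{le:excess}(ii) and (iii), the largest weight $t$ of a partner is indeed at least $\Delta$. Otherwise Lemma~\ref{le:history}, applied with $\Delta$, would give $|C|\le3\Delta$, and a merge of weight less than $4\Delta\le k$ would be available. Finally, no single edge has weight greater than $k$. So for $W>k$ the proof of Theorem~\ref{thm:count} applies with $W+1$ in place of $n$, and for $W\le k$ there is nothing to count.
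\end{proof}

Following the approach of Hucke et al.~\cite{HLS}, we take contexts from the first-child/next-sibling encoding. The \emph{symbol} $\tau(z)$ of a node $z$ consists of its label and two bits, which say whether it has a child and whether it has a right sibling. There are $4\sigma$ symbols. The \emph{predecessor} of a non-root node is its adjacent left sibling or, if there is none, its parent. Starting at $z$, move to the predecessor $h$ times, stopping early at the root. For every move, record whether it led to a sibling or a parent, and the symbol of the node reached. This record is the \emph{context} $\chi(z)$. There are at most $S=(8\sigma+1)^h$ contexts.

Let $p(\tau\mid\chi)$ be the fraction of the non-root nodes with context $\chi$ that have symbol $\tau$. If there are no such nodes, let $p(\cdot\mid\chi)$ be uniform. We define
\[
 H_h(T)=\sum_{z\ne\text{root}}\log\frac1{p(\tau(z)\mid\chi(z))}\le n\log(4\sigma).
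\]

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Assume that $n$ is large, and let $\eps=1/\log^cn$ and $p'=(1-\eps)p+\eps/(4\sigma)$. For a non-root node $z$, let $\omega(z)=-\log p'(\tau(z)\mid\chi(z))$, and give the edge entering $z$ the weight $1+\lfloor\omega(z)/\eps\rfloor$. Since $-\log(1-\eps)\le2\eps$, the total weight and the maximum weight satisfy
\[
 W+1\le H_h(T)/\eps+3n,\qquad \Delta\le1+\log(4\sigma/\eps)/\eps=o(\log n)/\eps .
\]
In particular, the height is $O(\log n)$. Set
\[
 \kappa=\log\frac{n}{\sigma S\log^{3c+2}n}=(1-o(1))\log n,\qquad k=\lfloor\kappa/\eps\rfloor\ge4\Delta .
\]
By Lemma~\ref{le:weighted}, the number of clusters of weight greater than $k$ is at most
\[
 \frac{4(H_h(T)+3\eps n)}{\kappa}=(4+o(1))\frac{H_h(T)}{\log n}+O\Bigl(\frac{n}{\log^cn}\Bigr).
\]

Every other cluster has at most $k$ edges, and the values $\omega(z)$ of its non-top nodes sum to at most $\kappa$. We describe it by a header and a body. The header consists of the label of the top boundary node, the number of its children in the cluster, the context of the first of them, and the preorder position of the bottom boundary node within the cluster, if there is one. There are at most $\sigma Sk(k+1)$ headers. The body lists the symbols of the non-top nodes in preorder.

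Given the header, each prefix of the body determines whether the cluster is complete. If it is not, the prefix determines the location of the next node and also its context, because the predecessor of every listed node but the first is an earlier listed node. So we can generate a random body by repeatedly drawing the next symbol from $p'(\cdot\mid\chi)$, where $\chi$ is the context of the next node. The bodies of our clusters with the given header are mutually exclusive outcomes, each of probability at least $2^{-\kappa}$. Hence there are at most $2^\kappa$ of them.

The header and the body determine the cluster with its weights, and thus its subtree in the top tree. The clusters of weight at most $k$ therefore contribute at most $\sigma Sk(k+1)2^\kappa=O(n/\log^cn)$ nodes to the top DAG.
\end{proof}

\end{document}
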